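# On necessary and nearly sufficient conditions of optimality of water utilization systems with multiple contaminants

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies freshwater minimization for $n$ processes with fixed loads of $m$ contaminants. There is one pure water source and no regeneration, all connections and recycles are allowed, and the outlet limit of each contaminant picked up exceeds its inlet limit. The necessary conditions of Savelski and Bagajewicz (2003) are extended from single processes to routes through the network, and are shown to hold at all processes simultaneously in some optimal network. They are then replaced by conditions, expressed through one convex price of water, that are necessary *and sufficient* up to an explicit error. For fixed $m\ge3$, bounded limiting flowrates and bounded ratios between positive concentration limits, the error is $O(n^{1-2/m})$, and this order cannot be improved. For $m=2$ it is $O(\log^2 n)$, which is not shown to be sharp.

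*Keywords:* Water networks; Multiple contaminants; Optimality conditions; Duality gap

## 1. Introduction

Refineries and chemical plants save freshwater by feeding the effluent of one process to another. Takama et al. (1980) posed the choice of these connections as an optimization problem, and Wang and Smith (1994) obtained the minimum intake for one contaminant from a pinch construction. Savelski and Bagajewicz (2000, 2003) derived necessary conditions, first for one contaminant and then for several. They showed that a key component is monotone across processes that discharge part of their effluent. They also showed that freshwater users reach a maximum outlet concentration, apart from degenerate cases.

Such conditions underlie tree searches (Bagajewicz et al., 2000) and linear targeting models (Yang and Grossmann, 2013). They are far from sufficient: a network with no reuse at all satisfies them if each process takes its minimum freshwater. Global optimality is instead certified numerically (Karuppiah and Grossmann, 2006), or pursued through infinite linear programs that allow arbitrarily many units (Wilson and Manousiouthakis, 2000). Duality gap estimates of Shapley–Folkman type (Aubin and Ekeland, 1976; see also Dey and Xu, 2026) are useful when there are few coupling constraints. Here their number grows with the number of processes.

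The main result of this paper, Theorem 3, gives conditions whose total violation *equals the excess freshwater consumption of any network*, up to an explicit error. Theorem 4 shows that the growth of this error with $n$ is the best possible for every $m\ge3$. To our knowledge, no such result was available for multiple contaminants.

Section 2 states the model. Section 3 strengthens the known necessary conditions, and Section 4 treats sufficiency and closes with an example.

## 2. Problem statement

Process $j\in\{1,\dots,n\}$ has a load vector $L_j\in\mathbb R^m_+\setminus\{0\}$, inlet limits $a_j$ and outlet limits $b_j>0$. Vector inequalities are componentwise. We assume throughout that $0\le a_j\le b_j$, and that $a_{j,s}<b_{j,s}$ whenever $L_{j,s}>0$. Freshwater has index $0$ and concentration $v_0=0$.

A *network* consists of flows $F_{ij}\ge0$ from $i$ to $j$ (with $F_{jj}=0$), discharges $d_j\ge0$, throughputs $Q_j>0$, and inlet and outlet concentrations $u_j,v_j\ge 0$ such that

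$$Q_j=\sum_{i\ge0}F_{ij}=\sum_{k\ge1}F_{jk}+d_j,\qquad Q_ju_j=\sum_{i\ge0}F_{ij}v_i,$$

$$v_j=u_j+L_j/Q_j,\qquad u_j\le a_j,\qquad v_j\le b_j .$$

Its consumption is $W=\sum_jF_{0j}$, and $W^*$ is the infimum of $W$. A *stream* is a positive flow or discharge.

Put $G_j=\max_s L_{j,s}/b_{j,s}$. A contaminant attaining this maximum is a *key component* of $j$. The largest limiting flowrate is

$$\bar Q=\max\{L_{j,s}/(b_{j,s}-a_{j,s}):L_{j,s}>0\}.$$

Let $R\ge1$ be the least number such that $b_{k,s}\le Ra_{j,s}$ for all $j,k,s$ with $a_{j,s}>0$. Zero inlet limits are allowed and do not affect $R$. All concentrations lie in the box $K=\prod_s[0,\max_jb_{j,s}]$.

Three further definitions are needed.

*Operating point.* This is a pair $z_j=(Q,u)$ with $Q>0$, $0\le u\le a_j$ and $v:=u+L_j/Q\le b_j$. Necessarily $Q\ge G_j$. The point is *saturated* if $v_s=b_{j,s}$ for some $s$ with $L_{j,s}>0$, and then $Q\le\bar Q$.

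*Slack stream.* A *reduced feed* of $j$ consists of flows $0\le f_{ij}\le F_{ij}$ that, mixed on their own, give an operating point of $j$. Equivalently,

$$\sum_if_{ij}(v_i-a_j)\le0,\qquad \sum_if_{ij}(v_i-b_j)+L_j\le0. \tag{1}$$

The stream $i\to j$ is *slack* if $f_{ij}<F_{ij}$ in some reduced feed.

*Price function.* This is a convex, nonincreasing $\varphi:K\to[0,1]$ with $\varphi(0)=1$. The *cost* of an operating point is

$$g_j(\varphi,z_j)=Q[\varphi(u)-\varphi(v)].$$

For $z=(z_1,\dots,z_n)$ we write $g(\varphi,z)=\sum_jg_j(\varphi,z_j)$. By convexity, lowering $Q$ at fixed $u$ never raises the cost. Hence any operating point can be saturated without raising its cost under any price function.

## 3. Necessary conditions of optimality

We first fix the operating points. Part (a) below is a finite form of the classical duality between mixing and convex functions (Strassen, 1965).

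**Lemma 1.** *For operating points $z$, let $V(z)$ be the minimum of $\sum_jx_{0j}$ over $x\ge0$, with $x_{jj}>0$ allowed, subject to*

$$\sum_{i\ge0}x_{ij}=Q_j,\qquad \sum_{j}x_{ij}\le Q_i\ \ (i\ge1),\qquad \sum_{i\ge0}x_{ij}v_i\le Q_ju_j. \tag{2}$$

(a) *$V(z)=\max_\varphi g(\varphi,z)$, over all price functions.*

(b) *Each solution of (2) gives a network with $F_{ij}=x_{ij}$ for $i\ne j$ and with throughputs at most $Q_j$.*

(c) *$W^*=\min_zV(z)$, and the minimum is attained at saturated points.*

**Proof.** (a) The program is feasible, since $x_{0j}=Q_j$ is allowed. Convexity and monotonicity give $Q_j\varphi(u_j)\le\sum_ix_{ij}\varphi(v_i)$. Summing over $j$ gives $g(\varphi,z)\le V(z)$.

Conversely, linear programming duality gives $\lambda_j\le1$, $\pi_j\ge0$ and $\eta_i\ge0$ with

$$\lambda_j-\pi_j\cdot v_i\le\eta_i\ \ (i,j\ge1),\qquad V(z)=\sum_jQ_j(\lambda_j-\pi_j\cdot u_j-\eta_j). \tag{3}$$

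The function $\tilde\varphi(c)=\max\{0,\max_j(\lambda_j-\pi_j\cdot c)\}$ satisfies $\tilde\varphi(u_j)\ge\lambda_j-\pi_j\cdot u_j$ and $\tilde\varphi(v_j)\le\eta_j$. Thus $\varphi=\tilde\varphi+1-\tilde\varphi(0)$ is a price function with $g(\varphi,z)\ge V(z)$.

(b) Iterate $c_j\mapsto(\sum_{i\ge1}x_{ij}c_i+L_j)/Q_j$ from zero. The iterates increase and, by (2), stay below $v_j$. Their limit $c$ satisfies the contaminant balances and all limits. Since $L_j\ne0$, the balance at $j$ forces $x_{jj}<Q_j$. Deleting this loop leaves $c$ unchanged and does not raise the inlet concentration, which becomes $c_j-L_j/(Q_j-x_{jj})$.

(c) Every network solves (2) for its own operating points, so (b) gives $W^*=\inf V$. By (a), saturating $z$ does not increase $V$. Finally, the pairs $(z,x)$ satisfying (2) with all $Q_j\le\bar Q$ form a compact set. □

Now take a network and a reduced feed for each process, with operating points $z_j'=(Q_j',u_j')$ and outlets $v_j'$. The water balances give, for every price function,

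$$W=g(\varphi,z')+\sum_j\big[M_j+N_j+d_j\varphi(v_j)\big], \tag{4}$$

where

$$M_j=\sum_if_{ij}\varphi(v_i)-Q_j'\varphi(u'_j),$$

$$N_j=\sum_i(F_{ij}-f_{ij})\varphi(v_i)+Q_j'\varphi(v_j')-Q_j\varphi(v_j).$$

Both are nonnegative by convexity. For $N_j$, note that the omitted flows and the new outlet mix to exactly the old outlet. This is the bypass idea of Savelski and Bagajewicz. In particular, $V(z')\le W$.

**Theorem 1** (Necessary condition along routes). *An optimal network contains no chain $0\to j_1\to\dots\to j_r$ of slack streams with $d_{j_r}>0$.*

**Proof.** The reduced feeds of a process form a convex set. By averaging, choose for each process one that reduces all its slack streams. Let $\varphi$ attain $V(z')$. Then $g(\varphi,z')\ge W^*=W$, so every $N_j$ and every $d_j\varphi(v_j)$ in (4) vanishes.

If $\varphi(v_j)=0$, then $N_j=0$ forces $\varphi(v_i)=0$ for every slack stream $i\to j$. Following the chain backwards from $j_r$ gives $\varphi(0)=0$, a contradiction. □

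**Corollary 1.** *In every optimal network:*

(a) *each route from freshwater to a discharge passes through a saturated process;*

(b) *each process with $d_j>0$ has $F_{0j}\le G_j$, and its combined wastewater feed is no more concentrated in a key component than its outlet.*

**Proof.** All feeds of an unsaturated process can be scaled down slightly, so they are all slack. This gives (a). If $F_{0j}>G_j$, then $G_j$ units of freshwater form a reduced feed, so $0\to j$ is slack. Finally, if $F_{0j}\le G_j$ and $s$ is a key component, then

$$\sum_{i\ge1}F_{ij}(v_{i,s}-v_{j,s})=F_{0j}v_{j,s}-L_{j,s}\le G_jb_{j,s}-L_{j,s}=0.\qquad\square$$

**Remark.** Part (b) contains Theorem 1 of Savelski and Bagajewicz (2003). Routes through a single process give their Theorems 2 and 3 for freshwater users that discharge. Other processes need not be saturated in every optimum, since they may be flushed with surplus wastewater at no cost. The next theorem removes all such exceptions at once.

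**Theorem 2** (Maximum concentration and monotonicity at all processes). *Some optimal network has at most $(m+2)n$ streams and no slack stream. In it, every process $j$ is saturated and satisfies the conclusions of Corollary 1(b). Moreover, there are weights $w_j\ge0$, supported on the contaminants at an inlet or outlet limit of $j$, such that*

$$w_j\cdot v_i<w_j\cdot v_j\quad\text{for each stream } i\to j .$$

**Proof.** Among the minimizers of $V$, choose $z$ with least $\sum_jQ_j$. It exists by saturation and the compactness used in Lemma 1(c). Program (2) has $(m+2)n$ constraints, so a basic optimal solution gives an optimal network with at most $(m+2)n$ streams. A slack stream would give $z'$ with $V(z')\le W^*$ and smaller total throughput, which is impossible. The proof of Corollary 1 now applies to every process.

The actual feed of $j$ is its only reduced feed, so it minimizes $\sum_if_{ij}$ among them. Let $\nu,\mu\ge0$ be optimal multipliers of the two constraints in (1). For each $i$ with $F_{ij}>0$ they satisfy

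$$1+\nu\cdot(v_i-a_j)+\mu\cdot(v_i-b_j)\le0 .$$

They are supported on active limits, so $\nu\cdot a_j=\nu\cdot u_j\le\nu\cdot v_j$ and $\mu\cdot b_j=\mu\cdot v_j$. Take $w_j=\nu+\mu$. □

## 4. Sufficient conditions of optimality

Put $\gamma_j(\varphi)=\inf_{z_j}g_j(\varphi,z_j)$ and $B(\varphi)=\sum_j\gamma_j(\varphi)$. Each $\gamma_j$ involves one process only, and the infimum may be restricted to saturated points. Consider three *price conditions*:

- **Operation.** Each process runs at a point of least cost.
- **Mixing.** The price of each inlet equals the flow-weighted mean price of its feeds.
- **Discharge.** Only water of price zero is discharged.

Their total violation is the following sum of nonnegative terms:

$$D(\varphi)=\sum_j\big[g_j(\varphi,z_j)-\gamma_j(\varphi)\big]+\sum_j\Big[\sum_iF_{ij}\varphi(v_i)-Q_j\varphi(u_j)\Big]+\sum_jd_j\varphi(v_j).$$

Taking $f=F$ in (4) gives

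$$W=B(\varphi)+D(\varphi). \tag{5}$$

Define $\rho_1(n)=0$, $\rho_2(n)=(1+\log n)^2$, and $\rho_m(n)=n^{1-2/m}$ for $m\ge3$. Below, $C$ denotes constants that depend only on $m$.

**Theorem 3** (Necessary and sufficient conditions up to an error). *There is a price function $\varphi^*$, depending only on the data, such that every network satisfies*

$$W-W^*\ \le\ D(\varphi^*)\ \le\ W-W^*+E,\qquad E=CR\bar Q\,\rho_m(n).$$

*The left inequality holds for every price function.*

Thus every optimal network satisfies the price conditions to within $E$. Conversely, a network that satisfies them to within $\varepsilon$ is within $\varepsilon$ of the global optimum.

The overall contaminant balance gives $W^*\ge\sum_jL_{j,s}/\max_kb_{k,s}$ for each $s$. If one of these bounds is at least a fixed multiple of $n\bar Q$ and $R$ is bounded, the relative error $E/W^*$ is $O(n^{-2/m})$ for $m\ge3$.

The proof needs three lemmas. Rescale the contaminants so that $K=[0,1]^m$. Every positive inlet limit is then at least $1/R$. Let $K_S$ be the set of points of $K$ whose set of positive coordinates is $S$. Let $\Phi_R$ consist of the price functions that are $R$-Lipschitz in the maximum norm on each $K_S$. This class is convex, and it is compact in the uniform norm by the Arzelà–Ascoli theorem.

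**Lemma 2.** *For all operating points $z$, $\;W^*\le\max_{\varphi\in\Phi_R}g(\varphi,z)$.*

**Proof.** Let $S_j=\operatorname{supp}u_j$. Modify (2) by allowing $x_{ij}>0$ only when $\operatorname{supp}v_i\subseteq S_j$, and by replacing the last constraint with

$$\sum_ix_{ij}v_i\le Q_ju_j+(t_j/R)\mathbf 1,\qquad t_j\ge0.$$

Minimize $\sum_j(x_{0j}+t_j)$, and call the value $V_R$.

The dual is (3), restricted to allowed pairs, with the extra constraint $\|\pi_j\|_1\le R$. Define $\tilde\varphi(c)$ as the maximum over $j$ of the functions that equal $(\lambda_j-\pi_j\cdot c)_+$ when $\operatorname{supp}c\subseteq S_j$ and zero otherwise. These functions are nonincreasing. They are convex because $\{\operatorname{supp}c\subseteq S_j\}$ is a face of $K$. As in Lemma 1, we obtain $\varphi\in\Phi_R$ with $g(\varphi,z)\ge V_R$.

It remains to show that $W^*\le V_R$. Take a feasible $(x,t)$. Mixing in an arbitrarily small multiple of the all-freshwater solution, we may assume that the fractions $p_{ij}=x_{ij}/Q_i$ satisfy $\sum_jp_{ij}<1$ for $i\ge1$. Then

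$$\Delta_j=t_j+\sum_{i\ge1}p_{ij}\Delta_i$$

has a nonnegative solution. Set

$$Q_j'=Q_j+\Delta_j,\qquad Q_j'u_j'=Q_ju_j+\frac{\Delta_j}{R}\mathbf 1_{S_j},\qquad x'_{0j}=x_{0j}+t_j,\qquad x'_{ij}=p_{ij}Q_i'.$$

The new inlet and outlet are weighted means of the old ones and of $\mathbf 1_{S_j}/R\le a_j$. Hence $z'$ consists of operating points, and the supports are unchanged.

The water constraints of (2) hold for $(z',x')$. The vector $\sum_ix'_{ij}v_i'$ vanishes outside $S_j$, and for $s\in S_j$,

$$\sum_ix'_{ij}v'_{i,s}\le Q_ju_{j,s}+\frac1R\Big(t_j+\sum_{i\ge1}p_{ij}\Delta_i\Big)=Q_j'u'_{j,s}.$$

Lemma 1 gives $W^*\le\sum_j(x_{0j}+t_j)$. □

The next lemma gives one partition that serves all convex functions at once, however the points are placed. Its proof adapts Dudley's (1974) grouping by position plus slope, together with the Alexandrov–Bakelman–Pucci contact set argument (see Caffarelli and Cabré, 1995).

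**Lemma 3.** *Let finitely many distinct points $y_i\in[0,1]^m$ carry masses $\mu_i>0$ of sum one, and let $k\ge1$ be an integer. The points can be divided into at most $(2k)^m$ classes with the following property. For every convex $f$ on $\mathbb R^m$ that is $1$-Lipschitz in the maximum norm, and every $\delta>0$, the classes on which $f$ is not within $\delta$ of an affine function have total mass at most $2m^2/(k^2\delta)$.*

**Proof.** By the existence theorem for power diagrams with prescribed volumes (Aurenhammer et al., 1998), there are numbers $\psi_i$ such that the cells

$$P_i=\{p\in[0,1]^m:\ p\cdot(y_l-y_i)\le\psi_l-\psi_i\ \text{ for all }l\}$$

have volumes $\mu_i$. Let $p_i$ be the centroid of $P_i$. Divide $[0,2]^m$ into cubes of side $1/k$, and classify $y_i$ by the cube containing $y_i+p_i$.

Given $f$ and $\delta$, put $t=m/(4k^2\delta)$. We may assume $t<1/2$, since otherwise the claim is trivial. Choose subgradients $\xi_i$ of $f$ at $y_i$, so that $\|\xi_i\|_\infty\le1$. Define

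$$T_{il}=f(y_l)-f(y_i)-\xi_i\cdot(y_l-y_i)\ge0,$$

$$P_i'=\{p\in[0,1]^m:\ p\cdot(y_l-y_i)\le\psi_l-\psi_i-tT_{il}\ \text{ for all }l\}\subseteq P_i.$$

If $q\in[t,1-t]^m$ and $i$ maximizes $q\cdot y_i-\psi_i+tf(y_i)$, then $q+t\xi_i\in P_i'$. Translates of the $P_i'$ therefore cover $[t,1-t]^m$, and so

$$\sum_i\operatorname{vol}(P_i\setminus P_i')\le1-(1-2t)^m\le2mt.$$

A closed half-space containing the centroid of a convex body holds at least a fraction $1/e>1/3$ of its volume (Grünbaum, 1960). Hence $p_i\notin P_i'$ implies $\operatorname{vol}(P_i\setminus P_i')\ge\mu_i/3$. The indices with $p_i\notin P_i'$ thus have mass at most $6mt\le2m^2/(k^2\delta)$.

Suppose a class contains some $y_i$ with $p_i\in P_i'$. For every $y_l$ in that class, using also $p_l\in P_l$,

$$tT_{il}\le(p_l-p_i)\cdot(y_l-y_i)\le\tfrac14|(y_l+p_l)-(y_i+p_i)|^2\le\frac m{4k^2}.$$

So $0\le T_{il}\le\delta$, and $f$ is within $\delta$ of an affine function on the class. □

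The last lemma uses two published results.

*Covering* (Bronshtein, 1976). For $0<\varepsilon\le1$, the convex $1$-Lipschitz functions on $[0,1]^m$ bounded by $2$ can be covered by $\exp(C\varepsilon^{-m/2})$ balls of radius $\varepsilon$ in the uniform norm.

*Partial coloring* (Lovett and Meka, 2015, Theorem 4, with their tolerance sent to zero). Let $\theta^0\in[-1,1]^N$. Let finitely many vectors $h_i\in\mathbb R^N$ have thresholds $\tau_i\ge0$ with $\sum_ie^{-\tau_i^2/16}\le N/16$. Then some $\theta\in[-1,1]^N$ has at least $N/2$ coordinates equal to $\pm1$ and satisfies $|(\theta-\theta^0)\cdot h_i|\le\tau_i\|h_i\|_2$ for all $i$.

**Lemma 4.** *Let $m\ge2$, and let $\ell_r(\varphi)=\sum_{i=1}^4\omega_{ri}\varphi(y_{ri})$ for $r=1,\dots,N$, with $|\omega_{ri}|\le1$ and $y_{ri}\in K$. There are signs $\sigma_r=\pm1$ such that*

$$\Big|\sum_r\sigma_r\ell_r(\varphi)\Big|\le CR\rho_m(N)\qquad\text{for all }\varphi\in\Phi_R.$$

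**Proof.** Put $\mathcal F=\Phi_R/R$ and $\ell=(\ell_1,\dots,\ell_N)$. On each $K_S$, a function $f\in\mathcal F$ agrees with

$$y\mapsto\inf_{c\in K_S}\{f(c)+\|y-c\|_\infty\},$$

which is convex, $1$-Lipschitz, and bounded by $2$ on $K$. The covering theorem, applied on each $K_S$, gives $2^{-l}$-nets $\mathcal F_l\subseteq\mathcal F$ with $\log|\mathcal F_l|\le C2^{lm/2}$. We take $\mathcal F_0$ to be the single constant function $1/R$. For bounded $N$ the lemma is trivial, so let $N$ be large in terms of $m$.

*Step 1: removing the affine parts.* Let $k$ be the largest integer with $2^m(2k)^m(m+1)\le N/32$. Apply Lemma 3 to the points $y_{ri}$ in each $K_S$, with masses proportional to their multiplicities. Let $\delta_{ri}(f)$ be the uniform distance from $f$ to the affine functions on the class of $y_{ri}$. Then

$$\#\{(r,i):\delta_{ri}(f)>\delta\}\le A/\delta,\qquad A=CN^{1-2/m}.$$

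Let $H$ be the space of vectors $\ell(\alpha)$, where $\alpha$ is affine on each class. Its dimension is at most $N/32$.

Suppose $f,f'\in\mathcal F$ and $\|f-f'\|_\infty\le\varepsilon$. On the class of $y_{ri}$, the difference $f-f'$ is within $\min\{\varepsilon,\delta_{ri}(f)+\delta_{ri}(f')\}$ of an affine function. Therefore

$$\operatorname{dist}\big(\ell(f-f'),H\big)^2\le4\sum_{r,i}\min\{\varepsilon,\delta_{ri}(f)+\delta_{ri}(f')\}^2\le4\int_0^\varepsilon2\delta\,\frac{4A}{\delta}\,d\delta=32A\varepsilon. \tag{6}$$

*Step 2: one partial coloring.* Put $l^*=\lceil(2/m)\log_2N\rceil$. Give threshold zero to a basis of $H$. For $1\le l\le l^*$, consider all $f\in\mathcal F_l$ and $f'\in\mathcal F_{l-1}$ with $\|f-f'\|_\infty\le3\cdot2^{-l}$. Give threshold $C2^{lm/4}$ to the projection of $\ell(f-f')$ onto $H^\perp$. If this constant is large enough, the projections contribute at most $1$ to $\sum e^{-\tau_i^2/16}$.

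The partial coloring theorem thus applies from any $\theta^0$, and gives $\theta-\theta^0\perp H$. Given $f\in\mathcal F$, choose nearest points $f_l\in\mathcal F_l$ and write

$$f=f_0+\sum_{l=1}^{l^*}(f_l-f_{l-1})+(f-f_{l^*}).$$

Since $\ell(f_0)\in H$, Eq. (6) yields

$$|(\theta-\theta^0)\cdot\ell(f)|\le C\sqrt A\sum_{l=1}^{l^*}2^{l(m-2)/4}+8N2^{-l^*}.$$

This is at most $CN^{1-2/m}$ for $m\ge3$, and at most $C(1+\log N)$ for $m=2$.

*Step 3: iteration.* Start from $\theta^0=0$ and repeat Steps 1 and 2 on the coordinates that are not yet $\pm1$. Their number at least halves each time. When boundedly many remain, round them arbitrarily. The errors sum to at most $C\rho_m(N)$. □

**Proof of Theorem 3.** Applying (5) to an optimal network gives $B(\varphi)\le W^*$, which is the left inequality. It remains to find $\varphi^*$ with $W^*\le B(\varphi^*)+E$.

For $m=1$, the cost is $L_j[\varphi(u)-\varphi(v)]/(v-u)$. By convexity it is least at $u=a_j$, $v=b_j$, for every $\varphi$. Lemma 1 then gives $W^*=\max_\varphi B(\varphi)$. This is the known exactness of the single-contaminant target.

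Let $m\ge2$. As an infimum of continuous functions, $B$ has a maximizer $\varphi^*$ on $\Phi_R$. Give each process a finitely supported probability distribution on its saturated points. The expectation of $g(\varphi,z)$ is affine in these distributions, and affine and continuous in $\varphi$ on the compact convex set $\Phi_R$. The minimax theorem (Fan, 1953) therefore gives

$$\inf_{\text{distributions}}\ \max_{\varphi\in\Phi_R}\mathbb E\,g(\varphi,z)=B(\varphi^*).$$

Fix $\varepsilon>0$. Costs at saturated points lie in $[0,\bar Q]$, so the probabilities may be approximated by dyadic numbers. We obtain, for each process, a list of $2^J$ saturated points such that the sum of the list averages of $g_j(\varphi,\cdot)$ is at most $B(\varphi^*)+\varepsilon$ for all $\varphi\in\Phi_R$.

We shorten the lists by repeated halving, as in Lovász et al. (1986). When they have length $2^h$, pair the entries within each list. A pair $z_j,z_j'$ defines the functional

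$$[g_j(\varphi,z_j)-g_j(\varphi,z_j')]/\bar Q,$$

which has the form required in Lemma 4. There are $n2^{h-1}$ pairs. Keep one entry of each according to the signs of that lemma. The sum of the averages changes by at most $2^{-h}CR\bar Q\rho_m(n2^{h-1})$, uniformly on $\Phi_R$.

Since $\sum_{h\ge1}2^{-h}\rho_m(n2^{h-1})\le C\rho_m(n)$, we end with one operating point per process and

$$\max_{\varphi\in\Phi_R}g(\varphi,z)\le B(\varphi^*)+\varepsilon+CR\bar Q\rho_m(n).$$

Apply Lemma 2 and let $\varepsilon\to0$. □

**Theorem 4** (Sharpness). *For every $m\ge2$ and even $k\ge2$, there is a problem with $n=\tfrac52k^m$, $R=5$ and $\bar Q=2$ in which every network and every price function satisfy*

$$D(\varphi)\ge W-W^*+\frac{3k^{m-2}}{1000\,m}.$$

*Hence the order $n^{1-2/m}$ in Theorem 3 cannot be lowered for $m\ge3$, and the error cannot be removed for $m=2$.*

**Proof.** Let $\Gamma=\{1,1+1/k,\dots,2-1/k\}^m$ and $\mathbf e=(1,0,\dots,0)$. There are three kinds of processes:

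- For each $p\in\Gamma$, a *head* with $a=0$ and $b=L=p$.
- For each $q\in\Gamma+2\mathbf e$, a *terminal* with $a=q$, $b=5\cdot\mathbf1$ and $L=b-a$.
- For each value $\xi$ of the first coordinate in $\Gamma$, a group of $k^{m-1}/2$ *carriers* with $a=(\xi,2,\dots,2)$, $b=a+2\mathbf e$ and $L=4\mathbf e$.

By (5), it suffices to bound $B$ from above and $W^*$ from below.

*Upper bound on $B$.* Assign to each carrier two points $p,p'\in\Gamma$ with its value of $\xi$, using every point once. Both $(2,p)$ and $(2,p')$ are operating points of that carrier. Averaging their costs gives

$$\gamma_j(\varphi)\le\varphi(p)-\varphi(p+2\mathbf e)+\varphi(p')-\varphi(p'+2\mathbf e).$$

At unit flow, a head costs $1-\varphi(p)$, and a terminal with inlet $q$ costs at most $\varphi(q)$. The sum telescopes, so $B(\varphi)\le k^m$ for every $\varphi$.

*Lower bound on $W^*$.* Let $z$ be saturated with $V(z)=W^*$. Put $\kappa=1/(25m)$ and $\varphi_0(c)=\kappa|5\cdot\mathbf1-c|^2$. Then

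$$g_j(\varphi_0,z_j)=\kappa L_j\cdot(10\cdot\mathbf1-u_j-v_j)\ge\kappa L_j\cdot(10\cdot\mathbf1-a_j-b_j)+\kappa L_j\cdot(a_j-u_j).$$

The first terms on the right sum to exactly $k^m$, by the same telescoping. The second terms are nonnegative.

The open balls of radius $1/(2k)$ about the points of $\Gamma+2\mathbf e$ are disjoint. They contain no head outlet. They contain no terminal outlet either, because such an outlet has a coordinate equal to $5$. As there are only $k^m/2$ carriers, the set $T$ of centers of balls containing no outlet has at least $k^m/2$ elements.

We perturb the paraboloid as in the lower bound of Bronshtein (1976):

$$\varphi(c)=\varphi_0(c)+\kappa\sum_{q\in T}\Big(\frac1{4k^2}-|c-q|^2\Big)_+ .$$

This is the maximum of $\varphi_0$ and of its tangent planes at the points of $T$, each raised by $\kappa/(4k^2)$. It is therefore a price function. It equals $\varphi_0$ at every outlet, so no cost decreases.

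A terminal with $a_j=q\in T$ has $L_j\ge\mathbf1$ and $Q_j\ge G_j\ge3/5$. With $\delta=|u_j-q|$, its cost exceeds the first term above by at least

$$\kappa\Big[\delta+\frac35\Big(\frac1{4k^2}-\delta^2\Big)_+\Big]\ge\frac{3\kappa}{20k^2}.$$

Thus $W^*\ge g(\varphi,z)\ge k^m+3k^{m-2}/(1000m)$. □

**Example.** The price conditions can also hold exactly. Table 1 gives the problem of Wang and Smith (1994) that Savelski and Bagajewicz (2003) use as an illustration.

*Table 1. Data for contaminants (A, B, C)*

| Process | $L_j$ (g/h) | $a_j$ (ppm) | $b_j$ (ppm) |
|---|---|---|---|
| 1 | (675, 18000, 1575) | (0, 0, 0) | (15, 400, 35) |
| 2 | (3400, 414800, 4590) | (20, 300, 45) | (120, 12500, 180) |
| 3 | (5600, 1400, 520800) | (120, 20, 200) | (220, 45, 9500) |

Take $\varphi=(1-h)_+$ with $h(c)=(9465c_B+355c_C)/3798425$. Since $h(b_1)=h(b_3)=1$, we have $\gamma_1=h(L_1)=45$ and $\gamma_3=h(L_3)\approx52.162$.

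The cost of process 2 is $\min\{h(L_2),Q(1-h(u))\}$, where $h(L_2)>1000$ and $Q\ge414800/(12500-u_B)$. It is least at $Q=34$, $u_B=300$, $u_C=45$, which gives $\gamma_2\approx8.440$. Hence $B(\varphi)\approx105.603$ ton/h.

Now give each process $\gamma_j$ ton/h of freshwater, and take $F_{13}\approx2.668$, $F_{12}\approx25.492$ and $F_{32}\approx0.067$. These flows put B and C at their limits at the outlet of process 3 and at the inlet of process 2, and all other limits are met. Here $W=B(\varphi)$, so the reported value of 105.6 ton/h is globally optimal, even when recycles are allowed.

## 5. Conclusions

For the fixed-load model of Section 2, every route through an optimal network meets a maximum outlet concentration. Some optimal network has this property, together with monotonicity of each feed stream, at every process. A single convex price function gives conditions that are necessary and sufficient up to $CR\bar Q\rho_m(n)$, and the order in $n$ is exact for $m\ge3$.

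For two contaminants, the worst error at fixed $R\ge5$ and $\bar Q$ lies between a positive constant and $O(\log^2n)$, and its true order remains open. The dependence on $R$ and $m$ is not claimed to be optimal, and no design algorithm is given.

## Notation

| Symbol | Meaning |
|---|---|
| $L_j,\ a_j,\ b_j$ | load, inlet limits, outlet limits |
| $F_{ij},\ Q_j,\ d_j$ | flow, throughput, discharge |
| $u_j,\ v_j$ | inlet and outlet concentrations |
| $W,\ W^*$ | freshwater consumption and its minimum |
| $\varphi,\ g_j$ | price function and cost |
| $B,\ D$ | lower bound and violation of the price conditions |
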